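\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bF}{\bar F}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{A Short Proof of the Limiting Workload Equation\\ for Least Loaded Server Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the LL($d$) policy a job samples $d$ out of $N$ identical non-idling servers and joins the one with the smallest workload. For Poisson arrivals, i.i.d.\ job sizes with finite mean, fixed $d$ and load $\rho<1$, Hellemans and Van Houdt showed that the stationary workload distribution in the limit $N\to\infty$ is the unique solution of an integral equation. Their proof builds on the asymptotic independence theorem of Bramson, Lu and Prabhakar.

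We give a short proof that does not use this theorem. The integral equation is solved by a contraction, and one drift inequality shows that the stationary $N$-server system is close to the solution. No transient equation, fluid limit or monotone coupling is needed. The only queueing result we quote is that the system is stable for each fixed $N$.

Asymptotic independence of the workloads is obtained as a consequence, together with an explicit error bound and the convergence of the fixed point iteration for every $\rho<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dispatcher in a large cluster can keep delays low by sampling only a few servers per job. If it selects the sampled server with the least unfinished work, the resulting policy is called LL($d$), where $d$ is the sample size. This policy also describes late binding without network delays, and replication with cancellation-on-start.

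The central result of Hellemans and Van Houdt \cite[Theorem 4.1]{HVH} concerns Poisson arrivals at rate $\lambda$ per server, i.i.d.\ job sizes with cdf $G$ and load $\rho<1$. It states that the stationary workload of a server, in the limit of many servers, has as its cdf the unique distribution $F$ such that
\begin{equation}\label{eq:main}
F(s)=(1-\rho)+\lambda\int_0^s\bigl(1-\bF(u)^d\bigr)\bigl(1-G(s-u)\bigr)\,du,\qquad s\ge0,
\end{equation}
where $\bF=1-F$. Their results for exponential, phase-type and deterministic job sizes all start from this equation.

The proof in \cite{HVH} sets up a partial integro-differential equation for a single queue, the \emph{cavity process}, and integrates its stationary version twice. A remark there points out a quicker derivation from the level crossing formula of \cite{BBBK}. On either route, the link with the $N$-server system and the uniqueness claim come from Bramson, Lu and Prabhakar \cite{BLP}. That is the hard part, and it relies in turn on estimates from \cite{Bramson} that are uniform in $N$. The closest later work we know of is by Shneer and Stolyar \cite{SS}, who prove asymptotic independence for a much wider class of policies without these estimates. They use monotone couplings, auxiliary systems with truncated and infinite workloads, independence over finite time intervals, fluid sample paths, and the convergence of these paths to a fixed point.

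We take the steps in the opposite order: we first solve \eqref{eq:main} and then use the solution to build a test function for the $N$-server system. The drift of this function shows that the fraction of servers with workload above $s$ cannot lie much below $\bF(s)$. Conservation of work then shows that it cannot lie much above $\bF(s)$ either.

Several ideas are borrowed. Combining a one-sided comparison with work conservation is in the spirit of \cite{SS}. The test function is a smoothed and weighted form of the one-sided $L^1$ distance familiar from scalar conservation laws \cite{Kruzhkov}. Distances of $L^1$ type were used for deterministic mean-field equations of related jump systems in \cite{GSS}, and with weights for shortest-queue routing in \cite{Mitz}. Bounding a mean-field error through a stationary drift is the principle behind Stein's method as applied in \cite{Ying}. We also use the rate conservation law \cite{Miyazawa} and Bielecki's exponentially weighted norms \cite{Bielecki}. What we add is the drift inequality of Lemma~\ref{lem:drift}, which applies to the finite system itself.

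For the model above, this paper contains the following:
\begin{enumerate}
\item A proof of \cite[Theorem 4.1]{HVH}, including the existence of the limit, for all $\rho<1$ and all job size distributions with finite mean. It yields an error bound for finite $N$ in a weighted $L^1$ norm.
\item Convergence of the fixed point iteration for \eqref{eq:main} for all $\rho<1$. In \cite{HVH} this is proven for $d\rho^d<1$.
\item A short derivation of the statement that \cite{HVH} quotes from \cite{BLP}: any fixed number of stationary workloads converge in total variation to independent copies of the unique equilibrium environment.
\end{enumerate}

Section~\ref{sec:model} fixes the model and notation, and Section~\ref{sec:cavity} gives the balance equations. The main theorem is proven in Section~\ref{sec:workload}. Section~\ref{sec:tv} treats total variation, Section~\ref{sec:exp} recovers the closed forms for exponential job sizes, and Section~\ref{sec:concl} concludes.

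\section{Model description}\label{sec:model}

There are $N$ servers with unlimited buffers, and jobs arrive as a Poisson process with rate $\lambda N$. Each job samples $d\ge2$ servers uniformly with replacement and joins one with the smallest workload, with ties resolved uniformly. A positive workload drains at unit rate, and the service discipline is otherwise arbitrary. Job sizes are independent copies of a random variable $S>0$ with cdf $G$, which need not have a density. We assume throughout that $\rho=\lambda\E[S]<1$.

For each $N$ the workload vector is a Markov process with a unique stationary distribution \cite{FC,Bramson}. As in \cite[Section 2]{HVH}, we take this fact as part of the model. Let $W=(W_1,\dots,W_N)$ have this distribution, which is exchangeable by uniqueness. Its empirical complementary cdf (ccdf) is the random function
\[
x(u)=\frac1N\,\#\{i:W_i>u\}.
\]

Let $\cC$ be the set of non-increasing right-continuous functions $h:[0,\infty)\to[0,1]$, extended by $h(u)=1$ for $u<0$. For $h\in\cC$, let $V_h\in[0,\infty]$ be independent of $S$ with $\P\{V_h>u\}=h(u)^d$. Thus $V_h$ is the minimum of $d$ samples from $h$. The function $x$ changes in two ways:
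\begin{itemize}
\item over a time $t$ without arrivals, $x$ becomes $x(\cdot+t)$;
\item at an arrival, $x$ increases by $1/N$ on the interval $[V_x,V_x+S)$.
\end{itemize}
The probability that such an interval covers level $u$ is
\begin{equation}\label{eq:p}
p_h(u)=\P\{V_h\le u<V_h+S\}=\int_0^\infty h(u-v)^d\,dG(v)-h(u)^d .
\end{equation}
Define the operator $T$ on $\cC$ by
\begin{equation}\label{eq:T}
Th(s)=\rho-\lambda\int_0^s p_h(u)\,du
=\rho-\lambda\int_0^s\bigl(1-h(u)^d\bigr)\bigl(1-G(s-u)\bigr)\,du .
\end{equation}
The two integrals agree because each equals $\E[\min\{S,(s-V_h)^+\}]$. Letting $s\to\infty$ in this expectation gives
\begin{equation}\label{eq:mass}
\lambda\int_0^\infty p_h(u)\,du=\rho\,\bigl(1-h(\infty)^d\bigr).
\end{equation}
In this notation, \eqref{eq:main} reads $\bF=T\bF$.

\section{Cavity process and balance equations}\label{sec:cavity}

In \cite{HVH} the limiting distribution is also described as an equilibrium environment. We recall this notion from \cite{BLP} so that both descriptions are covered.

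\begin{definition}
Let $H$ be a distribution on $[0,\infty)$. The \emph{cavity process} in environment $H$ is a single workload that drains at unit rate while positive and is offered jobs at Poisson rate $\lambda d$. An offered job is accepted if the workload is the smallest among itself and $d-1$ fresh independent samples from $H$, with ties resolved uniformly. We call $H$ an \emph{equilibrium environment} if it is a stationary distribution of this process.
\end{definition}

Let $Z(t)$ be either the $N$-server workload vector or a cavity process, and let $\Phi$ be a function of the state. Write $D\Phi(z)$ for the right derivative at $t=0$ of $\Phi((z-t)^+)$, where $(z-t)^+$ is taken coordinatewise. Write $J\Phi(z)$ for the job rate ($\lambda N$ or $\lambda d$) times the mean change in $\Phi$ caused by a job offered in state $z$.

\begin{lemma}\label{lem:rcl}
If $Z$ is stationary, $\Phi$ is Lipschitz and $D\Phi$ exists everywhere, then
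\[
\E\bigl[D\Phi(Z(0))+J\Phi(Z(0))\bigr]=0.
\]
\end{lemma}

\begin{proof}
The increment $\Phi(Z(1))-\Phi(Z(0))$ equals $\int_0^1D\Phi(Z(t))\,dt$ plus the sum of the jumps. The integral is bounded, and the jumps are bounded by a constant times the work offered in $[0,1]$. Hence the increment is integrable. As arrivals are Poisson, its mean is the expectation in the statement. If $\Phi$ is truncated to $[-K,K]$, the increment has mean zero by stationarity and does not grow in absolute value. Let $K\to\infty$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:mean}
For all $N$ and $s\ge0$ we have $\E[x(s)]=\E[Tx(s)]$. The ccdf $h$ of any equilibrium environment satisfies $h=Th$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rcl} to the work above level $s$, that is, to $\Phi=\frac1N\sum_i(W_i-s)^+=\int_s^\infty x(u)\,du$. Here $D\Phi=-x(s)$ and $J\Phi=\lambda\int_s^\infty p_x(u)\,du$, which equals $Tx(s)$ by \eqref{eq:mass}.

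For the cavity process take $\Phi(z)=(z-s)^+$, so that $\E[D\Phi]=-h(s)$. In equilibrium the $d$ compared workloads are i.i.d. By symmetry, a job is accepted with probability $1/d$, independently of their minimum $V_h$. Therefore $\E[J\Phi]=\lambda\int_s^\infty p_h(u)\,du=Th(s)$.
\end{proof}

\section{Limiting workload distribution}\label{sec:workload}

Set $\theta=2\lambda d$ and, for a bounded measurable function $g$, let
\[
\|g\|=\int_0^\infty\theta e^{-\theta u}\,|g(u)|\,du .
\]

\begin{theorem}\label{th:main}
Let $\rho<1$. Exactly one distribution $F$ on $[0,\infty)$ satisfies \eqref{eq:main}, and any equilibrium environment equals $F$. For all $N$ and $L>0$,
\begin{equation}\label{eq:bound}
\E\|x-\bF\|\le 8\bF(L)+8\sqrt{2(1+\lambda dL)/N}.
\end{equation}
Moreover, $F$ is the limiting stationary workload distribution: as $N\to\infty$ we have $\E[\sup_s|x(s)-\bF(s)|]\to0$, and for each fixed $k$ the law of $(W_1,\dots,W_k)$ converges weakly to the product $F^{\otimes k}$.
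\end{theorem}

The proof uses two lemmas and is completed in Section~\ref{sec:proof}.

\subsection{Fixed point iteration}

\begin{lemma}\label{lem:fix}
The operator $T$ maps $\cC$ into $\cC$, and $\|Th_1-Th_2\|\le\frac12\|h_1-h_2\|$. It has a unique fixed point $\bF$. This function is $\lambda$-Lipschitz, satisfies $\bF'=-\lambda p_{\bF}$ almost everywhere, and has $\bF(\infty)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:T} and \eqref{eq:mass}, $Th$ is $\lambda$-Lipschitz with derivative $-\lambda p_h$ almost everywhere, and it decreases from $\rho$ to $\rho\,h(\infty)^d$. So $Th\in\cC$. The second form in \eqref{eq:T} gives
\begin{equation}\label{eq:volterra}
|Th_1(s)-Th_2(s)|\le\lambda d\int_0^s|h_1(u)-h_2(u)|\,du .
\end{equation}
Integrating against $\theta e^{-\theta s}$ yields the contraction factor $\lambda d/\theta=\frac12$. As $\cC$ is a closed subset of the weighted $L^1$ space, Banach's theorem gives a unique fixed point. Finally, $\bF(\infty)=\rho\bF(\infty)^d$ and $\rho<1$ force $\bF(\infty)=0$.
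\end{proof}

\subsection{A drift inequality}

Let $y=\bF-x$. The next lemma bounds its positive part.

\begin{lemma}\label{lem:drift}
For all $N$ and $L>0$ we have $\frac12\,\E\|y^+\|\le\bF(L)+\sqrt{2(1+\lambda dL)/N}$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and smooth the positive part by setting $\sigma(r)=\min\{r^+/\varepsilon,1\}$ and $\eta(r)=\int_0^r\sigma(v)\,dv$. Then $r^+-\varepsilon\le\eta(r)\le r^+$. We apply Lemma~\ref{lem:rcl} to
\[
\Phi=\int_0^L\varphi(u)\,\eta\bigl(\bF(u)-x(u)\bigr)\,du,\qquad\varphi(u)=1-e^{-\theta u}.
\]
Changing one workload by $\delta$ changes $\Phi$ by at most $|\delta|/N$, so $\Phi$ is Lipschitz. Below, integrals without limits are with respect to $u\in[0,L]$.

\smallskip
\emph{1) Service.} After a time $t$ without arrivals, $\Phi$ has become
\[
\int_t^{L+t}\varphi(u-t)\,\eta\bigl(\bF(u-t)-x(u)\bigr)\,du .
\]
The integrand is Lipschitz in $t$, the function $x$ is right-continuous, and $\varphi(0)=0$. So the right derivative at $t=0$ exists, and $\bF'=-\lambda p_{\bF}$ gives
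\begin{align}
D\Phi&=\varphi(L)\,\eta(y(L))-\int\varphi'\eta(y)+\lambda\int\varphi\,\sigma(y)\,p_{\bF}\notag\\
&\le\varphi(L)\bF(L)-\int\varphi'y^++\varepsilon+\lambda\int\varphi\,\sigma(y)\,p_{\bF}.\label{eq:D}
\end{align}

\emph{2) Arrivals.} An arrival lowers $y(u)$ by $1/N$ with probability $p_x(u)$. Since $\eta'=\sigma$ is $(1/\varepsilon)$-Lipschitz and $\lambda\int p_x\le\rho<1$,
\begin{equation}\label{eq:J}
J\Phi=\lambda N\int\varphi\,p_x\,\bigl[\eta(y-\tfrac1N)-\eta(y)\bigr]
\le-\lambda\int\varphi\,\sigma(y)\,p_x+\frac1{2N\varepsilon}.
\end{equation}

\emph{3) The terms containing $p$.} Let $a=\bF^d-x^d$. This function vanishes for $u<0$, has the same sign as $y$, and satisfies $a^+\le d\,y^+$. By \eqref{eq:p},
\[
p_{\bF}(u)-p_x(u)=\int_0^\infty a(u-v)\,dG(v)-a(u).
\]
Because $0\le\varphi\,\sigma(y)\le1$, for every $v\ge0$ we have
\[
\int_0^L\varphi(u)\,\sigma(y(u))\,a(u-v)\,du\le\int a^+ .
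\]
We also have $\sigma(y)\,a\ge a^+-d\varepsilon$. Indeed, $\sigma(y)\,a=a^+$ unless $0<y<\varepsilon$, and in that case $0\le a\le d\varepsilon$. Using $\lambda d(1-\varphi)=\frac12\varphi'$, we obtain
\begin{equation}\label{eq:key}
\lambda\int\varphi\,\sigma(y)\,(p_{\bF}-p_x)
\le\lambda\int(1-\varphi)\,a^++\lambda dL\varepsilon
\le\frac12\int\varphi'y^++\lambda dL\varepsilon .
\end{equation}

Now add \eqref{eq:D} and \eqref{eq:J}, insert \eqref{eq:key} and take expectations. By Lemma~\ref{lem:rcl},
\[
\frac12\,\E\int\varphi'y^+\le\varphi(L)\bF(L)+(1+\lambda dL)\,\varepsilon+\frac1{2N\varepsilon}.
\]
The remaining part of $\|y^+\|$ is $\int_L^\infty\varphi'y^+du\le(1-\varphi(L))\bF(L)$. The choice $\varepsilon=(2N(1+\lambda dL))^{-1/2}$ gives the claim.
\end{proof}

\begin{remark}
Step 3 explains the weight $\varphi$. Up to the smoothing error, arrivals only move a discrepancy between $x$ and $\bF$ to higher levels. They do so at rate at most $\lambda d$, and a move from level $u$ raises the weight by at most $1-\varphi(u)$. Service moves the discrepancy down and lowers its weight at rate $\varphi'(u)=2\lambda d(1-\varphi(u))$, which is twice as fast.
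\end{remark}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

\begin{proof}
By Lemma~\ref{lem:fix}, exactly one distribution $F$ solves \eqref{eq:main}. By Lemma~\ref{lem:mean}, any equilibrium environment equals $F$, and
\begin{equation}\label{eq:Ey}
-\E[y(s)]=\E[Tx(s)-T\bF(s)].
\end{equation}
Since $|y|=2y^+-y$, the contraction property gives
\[
\E\|y\|\le2\,\E\|y^+\|+\E\|Tx-T\bF\|\le2\,\E\|y^+\|+\tfrac12\,\E\|y\| .
\]
Hence $\E\|y\|\le4\,\E\|y^+\|$, and Lemma~\ref{lem:drift} yields \eqref{eq:bound}. Letting $N\to\infty$ and then $L\to\infty$ shows that $\E\|y\|\to0$.

It remains to change the mode of convergence. Fix $s\ge0$ and $\delta>0$. For $u\in[s,s+\delta]$ we have $y(s)\le y(u)+\lambda\delta$. Averaging over $u$ gives $\limsup_N\E[y(s)^+]\le\lambda\delta$, so $\E[y(s)^+]\to0$. Also $\E[y(s)]\to0$ by \eqref{eq:Ey} and \eqref{eq:volterra}. Thus $\E|y(s)|\to0$.

Choose $0=s_0<\dots<s_m$ such that $\bF$ drops by at most $\delta$ between consecutive points and $\bF(s_m)\le\delta$. By monotonicity, every $h\in\cC$ satisfies
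\begin{equation}\label{eq:grid}
\sup_s|h(s)-\bF(s)|\le\delta+\max_j|h(s_j)-\bF(s_j)| .
\end{equation}
Taking $h=x$ shows that $\E[\sup_s|y(s)|]\to0$.

Finally, by exchangeability $(W_1,\dots,W_k)$ has the law of $k$ workloads sampled without replacement. For real $u_1,\dots,u_k$, the probability $\P\{W_1>u_1,\dots,W_k>u_k\}$ is therefore within $k^2/N$ of $\E[\prod_jx(u_j)]$, which tends to $\prod_j\bF(u_j)$.
\end{proof}

\begin{remark}
The iteration of \cite[Section 4.1]{HVH} is $\bF_{n+1}=T\bF_n$. For any $\rho<1$ and $\bF_0\in\cC$, iterating \eqref{eq:volterra} gives $|\bF_n(s)-\bF(s)|\le(\lambda ds)^n/n!$. By \eqref{eq:grid} the convergence is uniform on $[0,\infty)$.
\end{remark}

\begin{remark}
If the theorem of \cite{BLP} is granted, as it is in \cite{HVH}, then the second half of Lemma~\ref{lem:mean} and Lemma~\ref{lem:fix} already prove \cite[Theorem 4.1]{HVH}. The rest of this section serves to remove that dependence.
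\end{remark}

\section{Convergence in total variation}\label{sec:tv}

The result quoted from \cite{BLP} in \cite[Theorem 3.3]{HVH} contains two further assertions: the convergence holds in total variation, and an equilibrium environment exists. Both follow from Theorem~\ref{th:main} by Doeblin's classical argument.

\begin{theorem}\label{th:tv}
Let $\rho<1$ and fix $k$. The law $\pi_N$ of $(W_1,\dots,W_k)$ converges to $F^{\otimes k}$ in total variation, and $F$ is the unique equilibrium environment.
\end{theorem}

\begin{proof}
For $h\in\cC$ and $w\ge0$ put
\[
r_h(w)=\lambda\sum_{j=0}^{d-1}h(w-)^j\,h(w)^{d-1-j}
=\lambda d\int_0^1\bigl(v\,h(w-)+(1-v)\,h(w)\bigr)^{d-1}dv .
\]
In the $N$-server system, the $N(x(w-)-x(w))$ servers with workload $w$ share the arrival rate $\lambda N(x(w-)^d-x(w)^d)$ equally. So server $i$ receives jobs at rate $r_x(W_i)$. A cavity process in environment $F$ with workload $w$ accepts jobs at rate $r_{\bF}(w)$, as the integral shows if ties are resolved by independent uniform marks. Note that $|r_x-r_{\bF}|\le\lambda d^2\sup_s|y(s)|$.

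Let $P_t$ be the transition kernel of $k$ independent cavity processes in environment $F$. Start them at $(W_1,\dots,W_k)$ and run them alongside the stationary $N$-server system. While the two vectors agree, give corresponding coordinates identical jobs at the smaller of their two rates, and let the other arrivals occur separately. The vectors then separate at rate at most $k\lambda d^2\sup_s|y(s)|$. By stationarity and Theorem~\ref{th:main}, for each fixed $t$,
\begin{equation}\label{eq:almost}
\dtv(\pi_NP_t,\pi_N)\le k\lambda d^2\,t\;\E\bigl[\sup_s|y(s)|\bigr]\longrightarrow0 .
\end{equation}

Let $\pi_N-\pi_M=\nu^+-\nu^-$ be the Jordan decomposition. Both parts have mass $c=\dtv(\pi_N,\pi_M)$. Let $\kappa(t)=\sup_{n\ge k}\bigl(1-\pi_n([0,t]^k)\bigr)$, which tends to $0$ as $t\to\infty$ because $(\pi_n)$ converges weakly. As $\nu^+\le\pi_N$ and $\nu^-\le\pi_M$, both parts give mass at least $c-\kappa(t)$ to $[0,t]^k$. Starting from this set, all $k$ cavity processes are empty at time $t$ if no job is offered, which has probability $e^{-k\lambda dt}$. So $\nu^+P_t$ and $\nu^-P_t$ both have mass at least $(c-\kappa(t))e^{-k\lambda dt}$ at the origin, and
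\[
\dtv(\pi_NP_t,\pi_MP_t)\le c-(c-\kappa(t))\,e^{-k\lambda dt}.
\]
By \eqref{eq:almost} the left side is at least $c-o(1)$ as $N,M\to\infty$. Hence $\limsup c\le\kappa(t)$ for every $t$. So $(\pi_N)$ is Cauchy in total variation, and its limit must be the weak limit $F^{\otimes k}$.

Passing to the limit in \eqref{eq:almost} with $k=1$ gives $FP_t=F$. Thus $F$ is an equilibrium environment, and by Theorem~\ref{th:main} there is no other.
\end{proof}

\section{Exponential job sizes}\label{sec:exp}

For completeness we derive the two closed forms of \cite{HVH}, using the same differential equation as there.

\begin{theorem}[Theorems 5.1 and 5.3 of \cite{HVH}]
For exponential job sizes with mean $1$ and $\lambda<1$,
\[
\bF(s)=\bigl(\lambda+(\lambda^{1-d}-\lambda)\,e^{(d-1)s}\bigr)^{1/(1-d)} .
\]
Under first-come-first-served scheduling, the limiting response time has ccdf $\bF(s)/\lambda$ for $s\ge0$.
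\end{theorem}

\begin{proof}
Equation \eqref{eq:main} becomes
\begin{equation}\label{eq:exp}
\bF(s)=\lambda e^{-s}\Bigl(1+\int_0^s\bF(u)^d\,e^u\,du\Bigr).
\end{equation}
So $\bF>0$ and $\bF'=\lambda\bF^d-\bF$. The function $q=\bF^{1-d}$ then solves the linear equation $q'=(d-1)(q-\lambda)$ with $q(0)=\lambda^{1-d}$, which gives the formula.

Poisson arrivals see the stationary state, so the response time in the $N$-server system is distributed as $V_x+S$. Its ccdf is $e^{-s}(1+\int_0^s\E[x(u)^d]\,e^u\,du)$. By Theorem~\ref{th:main} and \eqref{eq:exp}, this tends to $\bF(s)/\lambda$.
\end{proof}

\begin{remark}
In this case $\bF(L)=O(e^{-L})$. Taking $L=\log N$ in \eqref{eq:bound} gives $\E\|x-\bF\|=O(\sqrt{(\log N)/N})$ for fixed $\lambda$ and $d$. We do not claim that this rate is optimal.
\end{remark}

\section{Conclusions}\label{sec:concl}

For Poisson arrivals, job sizes with finite mean and any load below one, we derived the limiting workload equation of the LL($d$) policy directly from the stationary finite system. The proof consists of one contraction estimate and rate conservation for two test functions. The first shows that the empirical ccdf satisfies the equation on average. The second shows that it cannot fall much below the solution. Asymptotic independence of the workloads, which was the starting point of the original proof, follows from these estimates.

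\begin{thebibliography}{99}

\bibitem{BBBK} R. Bekker, S. C. Borst, O. J. Boxma and O. Kella. Queues with workload-dependent arrival and service rates. \emph{Queueing Systems} 46 (2004), 537--556.

\bibitem{Bielecki} A. Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{Bramson} M. Bramson. Stability of join the shortest queue networks. \emph{Ann. Appl. Probab.} 21 (2011), 1568--1625.

\bibitem{BLP} M. Bramson, Y. Lu and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. \emph{Queueing Systems} 71 (2012), 247--292.

\bibitem{FC} S. Foss and N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. \emph{Queueing Systems} 29 (1998), 55--73.

\bibitem{GSS} A. G. Greenberg, S. Shenker and A. L. Stolyar. Asynchronous updates in large parallel systems. \emph{Proc. ACM SIGMETRICS}, 1996.

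\bibitem{HVH} T. Hellemans and B. Van Houdt. On the power-of-$d$-choices with least loaded server selection. arXiv:1802.05420, 2018.

\bibitem{Kruzhkov} S. N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR-Sbornik} 10 (1970), 217--243.

\bibitem{Mitz} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12 (2001), 1094--1104.

\bibitem{Miyazawa} M. Miyazawa. Rate conservation laws: a survey. \emph{Queueing Systems} 15 (1994), 1--58.

\bibitem{SS} S. Shneer and A. L. Stolyar. Large-scale parallel server system with multi-component jobs. \emph{Queueing Systems} 98 (2021), 21--48. arXiv:2006.11256.

\bibitem{Ying} L. Ying. On the rate of convergence of the power-of-two-choices to its mean-field limit. arXiv:1605.06581, 2016.

\end{thebibliography}

\end{document}
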